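# Penalties That Commute with the Quadratic Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic envelope replaces cardinality or rank by a continuous penalty without changing the optimal value of a suitably scaled least squares problem. Olsson, Carlsson and Gerosa showed that an added $\ell^1$ or nuclear norm passes through this envelope unchanged, and that the proximal operator of the sum factors. Applications often need a different second term, such as total variation.

We determine all real-valued functions that can replace these norms, assuming neither convexity nor invariance. For vectors they are the extensions of bisubmodular functions, an exponentially large family that includes total variation on any graph. For matrices the answer is rigid. Except for single rows, single columns and size $2\times2$, which we also settle, only affine terms, Ky Fan norms and two Procrustes functions can occur. The same lists give all convex functions whose proximal operator combines with soft thresholding as in the fused lasso.

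## 1. Introduction and Background

The solution of an inverse problem is often sparse or of low rank and has some further structure as well. A standard model is

$$\min_X\ \mu\operatorname{rank}(X)+\lambda g(X)+\|\mathcal AX-b\|^2, \tag{1}$$

where $g$ describes the further structure, and the rank of a vector is read as $\|x\|_0$. The discontinuous term can be treated with the quadratic envelope $\mathcal Q(f)=(f+\|\cdot\|^2)^{**}-\|\cdot\|^2$ of Carlsson [3]. By [10, 14],

$$\mathcal Q(\mu\operatorname{rank})(X)=r_\mu(X):=\sum_i\Big(\mu-\big(\sqrt\mu-\sigma_i(X)\big)_+^2\Big). \tag{2}$$

This suggests the relaxation

$$\min_X\ r_\mu(X)+\lambda g(X)+\|\mathcal AX-b\|^2. \tag{3}$$

If $\lambda=0$ and $\|\mathcal A\|\le1$, then (1) and (3) have the same optimal value. For $\lambda>0$ this guarantee belongs to $\mathcal Q(\mu\operatorname{rank}+\lambda g)$, which may differ from the penalty in (3). Olsson, Carlsson and Gerosa [12] (see also [7]) proved that

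$$\mathcal Q(\mu\operatorname{rank}+\lambda g)=r_\mu+\lambda g\qquad\text{for all }\mu,\lambda>0 \tag{4}$$

when $g$ is the $\ell^1$ or nuclear norm. They used this to trade bias against non-convexity. Later work on weighted nuclear norms [16] computes the envelope of the sum anew. We call a function $g$ that satisfies (4) **compatible**, and we ask which functions are compatible.

The question is related to the factorization of proximal operators. The fused lasso is solved by total variation denoising followed by soft thresholding [6]. Bach [2] extended this to Lovász extensions, and Yu [17] gave a general sufficient condition. Yu also proved converses in which the factorization is required for a whole class of partners. To our knowledge, the partners of the $\ell^1$ or nuclear norm itself have not been classified.

Our contributions are as follows.

- We show that compatibility, exactness of (3) and the fused lasso factorization are equivalent for convex $g$.
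- We list the compatible functions for sparsity and for group sparsity. For plain sparsity, sufficiency rests on known ideas, and the new part is necessity.
- We list the compatible functions for matrices of every size. This is the main result. It shows that rank has no counterpart of total variation.
- We show that factorization in the opposite order, with singular value thresholding first, forces rotation invariance.

## 2. Relaxations and Chambers

Let $E$ be the space of real block diagonal matrices with prescribed block sizes, with the Frobenius norm. Blocks of size $1\times1$ give sparsity, blocks with one column give group sparsity, and a single block gives matrix rank. The nuclear norm $\|\cdot\|_*$ is the $\ell^1$ norm in the first case. As in [12], we put $\operatorname{prox}_f(Y)=\arg\min_X f(X)+\|X-Y\|^2$.

A *frame* is a sequence $e_i=u_iv_i^T\in E$, $i=1,\dots,k$, in which the $u_i$ are orthonormal and the $v_i$ are orthonormal. Its *chamber* is the cone

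$$\Big\{\sum_i s_ie_i:\ s_1\ge\dots\ge s_k\ge0\Big\}.$$

Every $X\in E$ has a singular value decomposition $X=\sum_i\sigma_ie_i$ over a frame. For $t\ge0$ we write $W_t(X)=\sum_{\sigma_i>t}e_i$, so that $X=\int_0^\infty W_t(X)\,dt$.

The following criterion is proved in Appendix A.

**Theorem 1.** *For $g:E\to\mathbb R$ the following are equivalent.*

*(a) $g$ is compatible.*

*(b) $g$ is convex, and (1) and (3) have the same infimum for all $\mu,\lambda>0$, all $b$, and all $\mathcal A$ with $\|\mathcal A\|\le1$.*

*(c) $g$ is convex, and for some (equivalently, every) $\nu>0$,*

$$\operatorname{prox}_{\nu\|\cdot\|_*+g}=\operatorname{prox}_{\nu\|\cdot\|_*}\circ\operatorname{prox}_g .$$

*(d) $g$ is convex, and affine on every chamber.*

Constants play no role, so we assume $g(0)=0$ in Sections 2–4. Condition (d) then gives the coarea formula

$$g(X)=\int_0^\infty g\big(W_t(X)\big)\,dt. \tag{5}$$

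A sum of convex functions is affine on a convex set only if each term is. Hence an incompatible convex penalty cannot be repaired by adding another convex term.

We will use one elementary fact repeatedly.

**(F)** If $g$ is convex, and affine on a convex set $C$, then a subgradient $G$ at a relative interior point of $C$ is a subgradient at every point of $C$.

Indeed, $g-\langle G,\cdot\rangle$ is affine on $C$ and has its global minimum at that point, so it is constant on $C$.

A planar example shows how exactness is lost. Take $\mu=1$, $\mathcal A=I$ and $b=(3/2,1)$. For $\lambda=0$ both problems have value 2. Problem (3) attains it on the segment $\{3/2\}\times[0,1]$, while (1) attains it only at the endpoints. The function $g(x)=|x_1-2x_2|$ vanishes at $(3/2,3/4)$ and is positive at both endpoints. For every $\lambda>0$, the value of (3) therefore stays at 2 and the value of (1) exceeds 2.

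## 3. Sparsity and Group Sparsity

For $E=\mathbb R^n$, the $W_t(x)$ are sign vectors in $\{-1,0,1\}^n$. Put $s\sqcup s'=\operatorname{sign}(s+s')$ and $s\sqcap s'=s+s'-s\sqcup s'$. A function $\psi$ on sign vectors is *bisubmodular* if

$$\psi(s)+\psi(s')\ge\psi(s\sqcup s')+\psi(s\sqcap s')\quad\text{for all }s,s'.$$

When $\psi(0)=0$, a theorem of Qi [13] (see also [1]) says that $x\mapsto\int_0^\infty\psi(W_t(x))\,dt$ is convex if and only if $\psi$ is bisubmodular. This extension is linear on every chamber. Theorem 1 and (5) thus give the following list.

**Theorem 2.** *A function $g$ on $\mathbb R^n$ with $g(0)=0$ is compatible if and only if $g(x)=\int_0^\infty\psi(W_t(x))\,dt$ for a bisubmodular $\psi$ with $\psi(0)=0$.*

This cone has dimension $3^n-1$, since $\psi(s)=\sqrt{\|s\|_0}$ satisfies all nontrivial inequalities strictly. It contains graph total variation $\sum c_{ij}|x_i-x_j|$ with $c_{ij}\ge0$, sorted $\ell^1$ norms, and sums of $\ell^\infty$ norms over overlapping groups.

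The function $|\langle d,x\rangle|$, $d\ne0$, is affine on all chambers exactly when $d^\perp$ is one of the hyperplanes $x_i=0$ or $x_i=\pm x_j$. Penalties on second differences are therefore incompatible.

### 3.1. Rotating a Frame

With larger blocks, chambers come in continuous families, and this imposes differential equations on $g$. Let $\mathcal R$ be the compact connected group of maps $X\mapsto UXV^T$, where $U$ and $V$ are block diagonal with rotations as blocks. Call $g$ *regular* if $R\mapsto g(RX)$ is smooth on $\mathcal R$ for every $X$.

Every compatible $g$ is a pointwise limit of regular compatible functions. To see this, put

$$g_\eta(X)=\int_{\mathcal R}\eta(R)\,g(RX)\,dR,$$

where $\eta$ is a smooth probability density with respect to Haar measure. Since $\mathcal R$ maps chambers to chambers, $g_\eta$ satisfies (d). A change of variables shows that it is regular. Finally, $g_\eta\to g$ as $\eta$ concentrates at the identity.

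**Lemma 1.** *Let $g$ be compatible and regular, and let $C$ be a chamber. There is a $\Gamma\in E$ such that*

$$\frac{d}{dt}\,g(R_tX)\Big|_{t=0}=\Big\langle\Gamma,\frac{d}{dt}R_tX\Big|_{t=0}\Big\rangle$$

*for every $X\in C$ and every smooth curve $R_t$ in $\mathcal R$ with $R_0$ the identity.*

*Proof.* By (F), some $\Gamma$ is a subgradient at every point of $C$. For $X\in C$, the smooth function $t\mapsto g(R_tX)-\langle\Gamma,R_tX\rangle$ then has a minimum at $t=0$. ∎

### 3.2. Groups

Let $x=(x_1,\dots,x_N)$, where each group $x_l$ has dimension at least two. For a set function $\psi$ with $\psi(\emptyset)=0$, the Lovász extension on $\mathbb R_+^N$ is $\hat\psi(s)=\int_0^\infty\psi(\{l:s_l>t\})\,dt$. It is convex if and only if $\psi$ is submodular [11].

**Theorem 3.** *A function $g$ with $g(0)=0$ is compatible with group sparsity if and only if*

$$g(x)=\sum_l h_l(x_l)+\hat\psi\big(\|x_1\|,\dots,\|x_N\|\big), \tag{6}$$

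*where the $h_l$ are convex and positively homogeneous, and $\psi$ is submodular and nondecreasing.*

*Proof.* A function of the form (6) is convex, because $\hat\psi$ is convex and nondecreasing in each variable. It is also linear on chambers, so it is compatible.

Conversely, let $g$ be compatible. For a set $S$ of groups and unit vectors $u_l$ in these groups, put

$$\psi(S)=g\Big(\sum_{l\in S}u_l\Big)-\sum_{l\in S}g(u_l).$$

We claim that this does not depend on the $u_l$. By approximation we may assume that $g$ is regular. Order the frame so that a given $u_l$ comes first. Its chamber then contains both $u_l$ and the whole sum. If only group $l$ is rotated, Lemma 1 gives the same derivative $\langle\Gamma,\dot u_l\rangle$ for $g$ at these two points. Rotations act transitively on each sphere, so the claim follows.

Formula (5) now gives (6), with $h_l$ the restriction of $g$ to group $l$. By moving a multiple of $\|x_l\|$ between the two terms, we can arrange that

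$$\psi([N])=\psi([N]\setminus\{l\})\quad\text{for every }l. \tag{7}$$

Fix unit vectors in all groups except $l$. By (7), $g$ then equals $h_l(x_l)$ plus a constant for $\|x_l\|\le1$. Hence the positively homogeneous function $h_l$ is convex.

On an orthant $\{\sum_l s_lu_l:s\ge0\}$ the first term of (6) is linear. Thus $\hat\psi$ is convex and $\psi$ is submodular. Together with (7), submodularity shows that $\psi$ is nondecreasing. ∎

Different groups can therefore interact only through their norms. For complex vectors, viewed as groups of size two, no compatible penalty couples the phases.

## 4. Rigidity in the Matrix Case

Now let $E=\mathbb R^{m\times n}$. After transposing we may assume $m\ge n$.

**Theorem 4.** *Let $m\ge n\ge2$ and $m\ge3$. A function $g$ with $g(0)=0$ is compatible if and only if*

$$g(X)=\langle B,X\rangle+\sum_{j=1}^n w_j\sigma_j(X)+\kappa\operatorname{sign}(\det X)\,\sigma_n(X), \tag{8}$$

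*where $B\in E$ and*

$$w_1\ge\dots\ge w_{n-1}\ge w_n+|\kappa|,\qquad w_n\ge0. \tag{9}$$

*If $m>n$, the last term of (8) is absent and $\kappa=0$.*

The role of dimension three is reminiscent of Gleason's theorem [8], and integrals like (5) for self-adjoint operators are studied in [4]. The proof uses neither work.

*Proof.* **Sufficiency.** For square matrices, the solution of the Procrustes problem [15] is

$$\max_{O^TO=I,\ \det O=\pm1}\langle O,X\rangle=\sigma_1+\dots+\sigma_{n-1}\pm\operatorname{sign}(\det X)\,\sigma_n .$$

Both of these functions are convex. Under (9), $g-\langle B,\cdot\rangle$ is $|\kappa|$ times one of them, plus a nonnegative combination of the Ky Fan norms $\sigma_1+\dots+\sigma_k$. So $g$ is convex. It is linear on chambers and hence compatible.

**Reduction to functions of two vectors.** The functions (8) with unrestricted coefficients form a finite-dimensional space, which is closed under pointwise limits. To prove (8) we may therefore assume that $g$ is regular.

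Fix $\epsilon\in\{\pm1\}$. Consider the pairs $(U,V)\in O(m)\times O(n)$ with $\det U\det V=\epsilon$, and their frames $e_j=u_jv_j^T$, $j\le n$. Put

$$d_j=g(e_1+\dots+e_j)-g(e_1+\dots+e_{j-1}).$$

On the chamber of this frame, $g(\sum_j s_je_j)=\sum_j s_jd_j$. When the frame is rotated, Lemma 1 gives

$$\dot d_j=\langle\Gamma,\dot e_j\rangle, \tag{10}$$

where $\Gamma$ depends on the frame but not on $j$ or on the direction of rotation.

By (10), $d_j$ is invariant under the connected group of rotations that fix $u_j$ and $v_j$. Suppose two pairs $(U,V)$ share $u_j$ and $v_j$. They differ by such a rotation, possibly after replacing some other $(u_l,v_l)$ by $(-u_l,-v_l)$, which leaves the frame unchanged. Hence

$$d_j=\phi_j(u_j,v_j)$$

for a smooth function $\phi_j$ on $S^{m-1}\times S^{n-1}$.

**A differential equation.** Take $i\ne j$ and unit vectors $u\perp u'$, $v\perp v'$. Since $m\ge3$, there is a pair with sign $\epsilon$ for which $(u_j,v_j)=(u,v)$ and $(u_i,v_i)=(u',v')$.

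Rotating $u_j$ towards $u_i$ gives $\dot e_j=u'v^T$. Rotating $v_i$ towards $v_j$ gives $\dot e_i=u'v^T$ as well. So (10) yields

$$D_1\phi_j(u,v)[u']=D_2\phi_i(u',v')[v], \tag{11}$$

where $D_1$ and $D_2$ are the differentials in the first and second argument.

**Solving the equation.** Fix $v$ and $v'$. The right side of (11) is a function of $u'$ alone, which we extend to $\mathbb R^m$ by positive homogeneity. By (11) it is linear on every hyperplane $u^\perp$. Any two vectors lie in a hyperplane because $m\ge3$, so it is linear on $\mathbb R^m$. Integrating over the sphere gives

$$\phi_j(u,v)=\langle u,p_j(v)\rangle+w_j(v).$$

The functions $p_j$ and $w_j$ are smooth, since they give the odd and even parts of $\phi_j$ in $u$. Substituting in (11), we obtain

$$\langle u',p_j(v)\rangle=\langle u',Dp_i(v')[v]\rangle+Dw_i(v')[v]$$

for every unit vector $u'$. Comparing $u'$ with $-u'$ shows that $w_i$ is constant and that

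$$Dp_i(v')[v]=p_j(v)\qquad(i\ne j,\ v\perp v'). \tag{12}$$

In particular, each $p_j$ is odd. On a great circle parametrized by its angle $\theta$, (12) reads $p_i'(\theta)=p_j(\theta+\pi/2)$. Using it twice gives

$$p_i''(\theta)=p_i(\theta+\pi)=-p_i(\theta).$$

The homogeneous extension of $p_i$ is therefore linear on every plane, so $p_i(v)=B_iv$ for a matrix $B_i$. By (12), all the $B_i$ equal one matrix $B$. We conclude that

$$g(X)=\langle B,X\rangle+\sum_jw_j\sigma_j(X)$$

on the chambers with sign $\epsilon$.

If $m>n$, these chambers cover $E$. If $m=n$, they cover $\{\epsilon\det X\ge0\}$, and the formulas for the two signs must agree on singular matrices. Their odd parts on rank one matrices show that $B$ is the same for both signs. Then $w_1,\dots,w_{n-1}$ agree as well. Only $w_n$ can depend on $\epsilon$, which gives (8).

**The inequalities.** Return to an arbitrary compatible $g$ and subtract its linear part. Consider the matrices with diagonal $(s_1,\dots,s_{n-1},\pm s_n)$, where $s_1>\dots>s_n>0$. On them, $g$ is linear in $s$ with coefficients $w_1,\dots,w_{n-1},w_n\pm\kappa$.

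Exchanging $s_j$ and $s_{j+1}$ leaves $g$ unchanged. By convexity, replacing both by their mean cannot increase $g$, so the coefficients are nonincreasing. Convexity applied to the two choices of sign gives $w_n\ge0$. ∎

Thus, in the sizes covered by the theorem, (3) fails to be exact for some data if $g$ is the entrywise $\ell^1$ norm, the sum of the column norms, or total variation of the entries.

Restricting attention to low rank does not help. Suppose $g$ is convex and (4) holds only at matrices of rank at most $k$, where $2\le k<n$. Steps 3 and 5 of Appendix A still show that $g$ is affine on chambers of frames of length $k$. The argument above, with $i,j\le k$, then gives (8) on all matrices of rank at most $k$.

### 4.1. The Remaining Sizes

For $n=1$ the chambers are rays, so the compatible functions are the convex positively homogeneous ones.

For $m=n=2$, write $X=X_++X_-$, where $X_+$ is a multiple of a rotation and $X_-$ is a multiple of a reflection. For a frame, $O=e_1+e_2$ and $O'=e_1-e_2$ are orthogonal matrices with opposite determinants. Every such pair arises from a frame, as one sees by diagonalizing the reflection $O^TO'$. The chamber is $\{\alpha O+\alpha'O':\alpha\ge\alpha'\ge0\}$.

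These are exactly the chambers for the two groups $X_+$ and $X_-$. For two groups, (7) makes $\hat\psi$ a multiple of the maximum. Also, $\|X\|_*=\sqrt2\max(\|X_+\|,\|X_-\|)$. By Theorem 3, the compatible functions are

$$h_+(X_+)+h_-(X_-)+c\|X\|_*,$$

where $c\ge0$ and $h_\pm$ are convex and positively homogeneous.

### 4.2. What Singles Out the $\ell^1$ and Nuclear Norms

The identity in [12] holds with $\mu\operatorname{rank}$ replaced by any member of a large class of monotone penalties. One further member of that class removes almost all the remaining freedom. The proof is in Appendix B.

**Corollary 1.** *Let $f=(\operatorname{rank}-1)_+$. Suppose that $g$ is compatible, $g(0)=0$, and $\mathcal Q(f+g)=\mathcal Q(f)+g$. On $\mathbb R^n$, $g$ is a linear function plus $\sum_i c_i|x_i|$ with $c_i\ge0$. In the setting of Theorem 4, $g$ is a linear function plus $c\|X\|_*$ with $c\ge0$.*

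## 5. Optimization

Splitting methods for (3), such as the ADMM scheme of [12], need the proximal operator of the penalty. For a function $\theta$ with $\theta(0)=0$ and $Z=\sum_i\sigma_ie_i$, write $\theta[Z]=\sum_i\theta(\sigma_i)e_i$. The next proof verifies Yu's subdifferential condition [17].

**Proposition 1.** *Let $g$ satisfy (d), and let $Z=\operatorname{prox}_g(Y)$. Suppose that $\theta[Z]$ minimizes $f+\|\cdot-Z\|^2$, where $\theta$ is nondecreasing and $\theta(0)=0$. Then $\theta[Z]$ minimizes $f+g+\|\cdot-Y\|^2$.*

*Proof.* We have $G=2(Y-Z)\in\partial g(Z)$. The cone spanned by the $W_t(Z)$ lies in a chamber, contains $\theta[Z]$, and has $Z$ in its relative interior. By (F), $G\in\partial g(\theta[Z])$. Up to a constant, the objective equals

$$\big(f+\|\cdot-Z\|^2\big)+\big(g-\langle G,\cdot\rangle\big),$$

and $\theta[Z]$ minimizes both terms. ∎

Soft thresholding gives the implication (d)⇒(c) of Theorem 1. Hard thresholding of $\operatorname{prox}_{\lambda g}(b)$ at $\sqrt\mu$ solves (1) for $\mathcal A=I$. For $\rho>1$, the map $\operatorname{prox}_{r_\mu/\rho}$ is given by $\theta(\sigma)=\min\{\sigma,(\rho\sigma-\sqrt\mu)_+/(\rho-1)\}$. Hence every compatible $g$ satisfies

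$$\operatorname{prox}_{(r_\mu+\lambda g)/\rho}=\operatorname{prox}_{r_\mu/\rho}\circ\operatorname{prox}_{\lambda g/\rho}.$$

### 5.1. The Opposite Order

In the factorization of [12], soft thresholding comes first and the outer function is assumed invariant. One could keep that order and try to drop the invariance. For matrices this is impossible, as we prove in Appendix C.

**Theorem 5.** *Let $m\ge n$ and $m\ge3$. Let $f:\mathbb R^{m\times n}\to\mathbb R$ be such that $f+c\|\cdot\|^2$ is convex for some $c<1$. If*

$$\operatorname{prox}_{f+\nu\|\cdot\|_*}=\operatorname{prox}_f\circ\operatorname{prox}_{\nu\|\cdot\|_*}$$

*for one $\nu>0$, then $f(UXV^T)=f(X)$ for all $X$ and all rotations $U,V$.*

Together, Theorems 1, 4 and 5 cover both orders when $m\ge3$ and $n\ge2$. If the proximal operator of the nuclear norm plus a finite convex function factors in either order, then that function is rotation invariant up to a linear term.

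## A. Proof of Theorem 1

We use a standard fact [9, Section X.1.5]. If $h$ is proper and lower semicontinuous and $h(X)/\|X\|\to\infty$ as $\|X\|\to\infty$, then every finite value $h^{**}(X)$ equals $\mathbb E\,h(Y)$ for some finitely supported random $Y$ with mean $X$. For $h=f+\|\cdot-Z\|^2$ this reads

$$\mathbb E\big[f(Y)+\|Y-Z\|^2\big]=\mathcal Q(f)(X)+\|X-Z\|^2,\qquad \mathbb EY=X. \tag{13}$$

The implication (d)⇒(c), for every $\nu$, follows from Proposition 1. Both (a) and (c) will lead to (d) through the following property.

**(R)** For every $X\ne0$, the function $t\mapsto g(X+tW_0(X))$ is affine on $[0,\infty)$.

**Step 1: (d)⇒(a).** The function $r_\mu+\lambda g+\|\cdot\|^2$ is a convex minorant of $\mu\operatorname{rank}+\lambda g+\|\cdot\|^2$. This gives "$\ge$" in (4).

For the reverse inequality we round at a random threshold, an idea familiar from [5, 11]. Let $a=\sqrt\mu$, let $t$ be uniform on $(0,a)$, and put

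$$Y=\sum_{\sigma_i>t}\max(\sigma_i,a)\,e_i .$$

Then $\mathbb EY=X$, and $Y$ lies in the same chamber as $X$. Thus $\mathbb E\,g(Y)=g(X)$. A singular value $\sigma_i<a$ contributes $2a\sigma_i$ to $\mathbb E[\mu\operatorname{rank}Y+\|Y\|^2]$, and any other contributes $\mu+\sigma_i^2$. By (2), these contributions sum to $r_\mu(X)+\|X\|^2$. This gives "$\le$".

**Step 2: (a)⇔(b).** Under (a), $r_\mu+\lambda g+\|\cdot\|^2$ is convex. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $g$ is convex.

Let $c$ be any real lower bound for the objective in (1). Since $\|\mathcal A\|\le1$, the function $c+\|X\|^2-\|\mathcal AX-b\|^2$ is convex. It lies below $\mu\operatorname{rank}+\lambda g+\|\cdot\|^2$, and hence below the convex envelope of that function. By (4), $c$ is also a lower bound in (3). Since $r_\mu\le\mu\operatorname{rank}$, the infima agree.

Conversely, (b) with $\mathcal A=I$ says that $\mu\operatorname{rank}+\lambda g+\|\cdot\|^2$ has the same conjugate as the finite convex function $r_\mu+\lambda g+\|\cdot\|^2$. Conjugating again gives (4).

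**Step 3: (a)⇒(R).** Let $X=\sum_{i\le k}\sigma_ie_i$ have rank $k\ge1$, and let $G\in\partial g(X)$. Put

$$X^a=\sum_{i\le k}\max(\sigma_i,a)\,e_i.$$

We claim that $G\in\partial g(X^a)$ whenever $\sigma_k<a\le(1+1/k)\sigma_k$.

Take $\mu=a^2$. By (2), $r_\mu(X)+\|X-X^a\|^2=\mu k$. So (4) and (13) provide a random $Y$ with mean $X$ and

$$\mathbb E\big[\mu\operatorname{rank}Y+\|Y-X^a\|^2+\lambda g(Y)\big]=\mu k+\lambda g(X).$$

The Eckart–Young theorem and the subgradient inequality give

$$\mu\operatorname{rank}Y+\|Y-X^a\|^2\ge\mu k,\qquad g(Y)\ge g(X)+\langle G,Y-X\rangle .$$

Both must be equalities almost surely. The second equality says that $G\in\partial g(Y)$.

The first says that $Y$ minimizes $\mu\operatorname{rank}+\|\cdot-X^a\|^2$. Rescaling $Y$ does not raise its rank, so $\langle X^a-Y,Y\rangle=0$. Therefore

$$\langle X^a-Y,X^a\rangle=\|X^a-Y\|^2=\mu(k-\operatorname{rank}Y).$$

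This is at least $\mu$ unless $Y=X^a$. Its mean, however, is

$$\langle X^a-X,X^a\rangle=a\sum_{i\le k}(a-\sigma_i)_+\le ak(a-\sigma_k)\le a\sigma_k<\mu .$$

Hence $Y=X^a$ with positive probability, which proves the claim.

The smallest nonzero singular value of $X^a$ is $a$, so the claim can be iterated. It follows that $G\in\partial g(X^a)$ for all $a>\sigma_k$. For large $a$ we have $X^a=aW$, where $W=W_0(X)$.

The set of points where $G$ is a subgradient is closed and convex, and $g$ is affine on it. For each $t\ge0$ it contains

$$X+tW=\lim_{a\to\infty}\Big[\Big(1-\frac ta\Big)X+\frac ta\,aW\Big].$$

This proves (R).

**Step 4: (c)⇒(R).** Let $X\ne0$ have rank $k$, and put $W=W_0(X)$ and $Z=X+\frac\nu2W$. Choose $G\in\partial g(Z)$ and let $Y=Z+G/2$. Then $\operatorname{prox}_g(Y)=Z$, and soft thresholding maps $Z$ to $X$. By (c), $X$ minimizes $g+\nu\|\cdot\|_*+\|\cdot-Y\|^2$.

Along the line $X+tW$, the last two terms are differentiable at $t=0$, with total derivative

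$$\nu k+2\langle X-Y,W\rangle=-\langle G,W\rangle.$$

Thus $\langle G,W\rangle$ is a subgradient of $t\mapsto g(X+tW)$ at $0$. By the choice of $G$, it is also one at $\nu/2$. So this function is affine on $[0,\nu/2]$. Applying the same argument to $X+sW$ for all $s\ge0$ gives (R).

**Step 5: convexity and (R) imply (d).** For a finite convex function, the limit $g^\infty(W)=\lim_{t\to\infty}g(X+tW)/t$ does not depend on $X$. This limit is the slope in (R). Let $X$ have rank $k$ and put $W=W_0(X)$. Applying (R) to $X-sW$ and letting $s\uparrow\sigma_k$ gives

$$g(X)=g(X-\sigma_kW)+\sigma_k\,g^\infty(W).$$

Induction on the rank now shows that, on any chamber,

$$g\Big(\sum_{i\le k}s_ie_i\Big)=g(0)+\sum_{i\le k}(s_i-s_{i+1})\,g^\infty(e_1+\dots+e_i),$$

where $s_{k+1}=0$. This is affine in $s$. ∎

*Remark 1.* If $g$ is a norm, one pair $(\mu,\lambda)$ in (4) already implies compatibility. Scaling gives (4) for $(c^2\mu,c\lambda)$ with any $c>0$, and Step 3 needs only one $\lambda$ for each $\mu$.

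*Remark 2.* Finiteness of $g$ matters in Theorem 4. The indicator function of a subspace $L$ satisfies (4) exactly when $L$ is closed under $X\mapsto XX^TX$, as the symmetric and the circulant matrices are.

Indeed, under (4), Step 3 with $G=0$ gives $W_0(X)\in L$ for all $X\in L$. By induction on the rank, every $W_t(X)$ lies in $L$, and so does $XX^TX=\int_0^\infty3t^2W_t(X)\,dt$. Conversely, iterating the cubic map on $X/\sigma_1$ converges to $\sum_{\sigma_i=\sigma_1}e_i$. Subtracting $\sigma_1$ times this limit from $X$ and repeating puts every $W_t(X)$ in $L$. Step 1 then applies.

## B. Proof of Corollary 1

Take a frame, and put $W=e_1+\dots+e_k$, $Z=W/2$ and $X=Z/k$. By Eckart–Young, $f+\|\cdot-Z\|^2$ has minimum $(k-1)/4$, and every minimizer has rank one and norm $1/2$. The point $X$ is the average of the minimizers $e_i/2$. Hence

$$\mathcal Q(f)(X)+\|X-Z\|^2=(k-1)/4.$$

Apply (13) to $f+g$. Since $\mathbb E\,g(Y)\ge g(X)$, the assumed identity forces $Y$ to be a minimizer almost surely, and it forces $\mathbb E\,g(Y)=g(X)$.

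For vectors the minimizers are exactly the $e_i/2$, so $Y$ is uniform on them. Thus $g(W)=\sum_ig(e_i)$. By (5), $g$ is a sum of convex positively homogeneous functions of single coordinates, as claimed.

For matrices, subtract the linear part in (8). Then $g(Y)=w_1/2$, so $g(W)=kw_1$. By (5), $g=w_1\|\cdot\|_*$. ∎

## C. Proof of Theorem 5

The function $f$ is locally Lipschitz, and all the proximal problems in the statement are strongly convex. Let $X$ have rank $n$ and be a point of differentiability of $f$. Put $W=W_0(X)$.

The point $Z=X+\frac12\nabla f(X)$ is the only one that $\operatorname{prox}_f$ maps to $X$. Also, $\operatorname{prox}_{f+\nu\|\cdot\|_*}$ maps $Y=Z+\frac\nu2W$ to $X$. The assumed factorization therefore gives $\operatorname{prox}_{\nu\|\cdot\|_*}(Y)=Z$. This means $W\in\partial\|Z\|_*$, so $\langle W,Z\rangle=\|Z\|_*$.

Since $W^TW=I$, it follows that $Wv=u$ for every singular pair $(u,v)$ of $Z$ with positive singular value. Thus $Z$, like $X$, is $W$ times a symmetric matrix. If $X=U\Sigma V^T$ is a full singular value decomposition, we obtain

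$$U^T\nabla f(X)V=\begin{pmatrix}S\\0\end{pmatrix},\qquad S=S^T\in\mathbb R^{n\times n}. \tag{14}$$

By Fubini's theorem, for a dense set of $\Sigma$, (14) holds for almost all $(U,V)\in O(m)\times O(n)$. Fix such a $\Sigma$ and put $\varphi(U,V)=f(U\Sigma V^T)$.

For skew matrices $\Omega$ and $\Omega'$, the curve $(Ue^{t\Omega},Ve^{t\Omega'})$ moves $X$ with velocity $U(\Omega\Sigma-\Sigma\Omega')V^T$. By (14), the derivative of $\varphi$ along it vanishes almost everywhere in two cases:

1. $\Omega=\operatorname{diag}(\Omega_0,0)$ and $\Omega'=-\Omega_0$, with $\Omega_0\in\mathfrak{so}(n)$. Here the top $n\times n$ block of $\Omega\Sigma-\Sigma\Omega'$ is skew.
2. The upper left $n\times n$ block of $\Omega$ is zero and $\Omega'=0$. Here that top block is zero.

Since $\varphi$ is Lipschitz, it is invariant under the corresponding right translations, again by Fubini's theorem and continuity. The right translations that preserve $\varphi$ form a closed subgroup. Its Lie algebra $\mathfrak h$ contains both families.

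If $m>n$, family 2 generates $\mathfrak{so}(m)\oplus0$, and family 1 then supplies $0\oplus\mathfrak{so}(n)$. If $m=n\ge3$, commutators span $\mathfrak{so}(n)$. Brackets within family 1 then span the pairs $(\Omega_0,\Omega_0)$, while family 1 itself consists of the pairs $(\Omega_0,-\Omega_0)$.

In both cases $\mathfrak h=\mathfrak{so}(m)\oplus\mathfrak{so}(n)$. So $\varphi$ is constant on each component of $O(m)\times O(n)$. Continuity of $f$ extends this to every $\Sigma$. ∎
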